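# A Tight Payback-Period Bound on the Mean Security Investment That Audits of Bounded Sensitivity Can Induce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tying a liability waiver to a security audit is one proposed way to make software vendors invest in security. Huang, Biczók, and Liu model this as a process in which a vendor retakes a noisy test until it passes and may invest more after each failure. They show that two-step audits can outperform static ones, and that finite-step audits approximate the vendor's utility under any test sequence with exponentially small error.

We determine how far such designs can be improved. The vendor is risk neutral, with linear cost, zero outside option, discount factor $\alpha$, and normalized return on investment $r$. Each round's evidence is 1-Lipschitz in the investment in total variation, as it is for linear tests. Over all such audits, with arbitrary memory, randomization, and feedback, the supremum of the mean investment in the released product is exactly $1/N$. Here $N$ is the discounted payback period of a unit outlay that earns $r$ per round. The supremum is zero for $r\le1-\alpha$; otherwise it is attained if and only if $N<2$. For $2\le N<\infty$, the best $k$-step audit falls short by $\Theta(1/k)$, and for fixed $k$ its share of the optimum tends to zero as $r\downarrow1-\alpha$. For $1-\alpha<r<1$, we also find the largest initial investment that any sequence of 1-Lipschitz tests can induce.

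## I. Introduction

The losses from insecure software fall mostly on its users, so vendors have weak reasons to prevent them. A regulator can respond by making market entry, or a liability waiver, conditional on an audit. But audits are noisy, and a vendor that fails can patch its product and try again. It is therefore unclear how much investment even a well-designed audit can secure.

Huang, Biczók, and Liu [1] formulate this problem and study its design side for truncated linear tests. Let $r$ be the ratio of revenue to marginal cost and $\alpha$ the discount factor. For $r>1$ they induce the vendor to spend its entire revenue, using at most two distinct tests. For $1-\alpha<r<1$, where a single test cannot repay any investment, they find the best static audit, which induces

$$x_{\rm s}=\frac{r-\sqrt{(1-\alpha)r}}{\alpha}.\tag{1}$$

They also show that a class of hard-then-easy audits does no better. This leaves a gap between $x_{\rm s}$ and the revenue bound $r$. To our knowledge, later work has not narrowed it.

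Existing literature has used gradual incentives in other settings. Pitchford and Snyder [2] overcome hold-up by splitting an investment into installments that a buyer repays one at a time. Our construction shares that idea, but the only available payment is a chance at a single prize. Ely and Szydlowski [3] and Ely, Georgiadis, and Rayo [4] prolong effort by controlling an agent's information. Huang, Alkarmi, and Liu [5] use ladders of thresholds with promotion and relegation to drive improvement. Ling, Sen, and Ziani [6] compare scoring rules when a test can be retaken once, and Cetemen and Dilmé [7] design dynamic tests to learn a hidden type. These models differ from that of [1], which is the closest earlier work.

Our goal is to find the exact limit on what an audit can induce, and the cost of approaching it. The designs in [1] maximize the initial investment. We treat that objective as well as the mean investment at release; the two coincide for the optimal audits of [1] just described. Under the assumptions of Section II, our findings are as follows.

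- No audit induces a mean investment above $1/N$, where $N$ is the discounted payback period. This holds even if the auditor pools evidence across rounds, randomizes secretly, or controls feedback (Section III).
- A ladder of pass/fail tests approaches $1/N$ for $1-\alpha<r<1$. So do the linear tests of [1], if their schedule may use a public coin (Section IV).
- In the same range, two linear steps maximize the initial investment among all sequences of 1-Lipschitz tests. They beat (1) exactly when $r>\alpha$ (Section V-A).
- For $2\le N<\infty$, allowing only $k$ steps loses $\Theta(1/k)$ of mean investment, and allowing only $T$ expected rounds loses $\Theta(1/T)$ (Section V-B).

Section VI concludes. Two longer proofs are in the appendix.

## II. Model and Preliminaries

### A. Problem Description

*The Vendor.* The vendor is that of [1, Sec. V], with marginal cost normalized to one. In round $t=0,1,\dots$ it chooses a cumulative investment $x_t\ge x_{t-1}$, where $x_{-1}=0$. It pays the *installment* $\Delta_t=x_t-x_{t-1}$ and is then audited. Let $\tau$ be the round in which it passes. We put $\Delta_t=0$ for $t>\tau$, and $x_\tau=\lim_t x_t$ if $\tau=\infty$. With revenue $r>0$ and $\alpha\in(0,1)$, its utility is

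$$U=\mathbb E\Big[r\alpha^\tau-\sum_{t\ge0}\alpha^t\Delta_t\Big].$$

Opting out or quitting yields zero. This is never better than ceasing to invest, so participation imposes no further constraint.

*The Auditor.* The auditor commits to a publicly known rule. In each round it selects a probe $e$ and observes evidence drawn afresh from a distribution $P_e(\cdot\mid x_t)$. It then passes or fails the vendor, and the two may exchange messages. Each party's choices may depend on everything it has seen and on private randomness. All spaces are standard Borel.

**Assumption 1.** For all $e,x,x'$, the total variation distance between $P_e(\cdot\mid x)$ and $P_e(\cdot\mid x')$ is at most $|x-x'|$.

The constant one is a choice of units. With revenue $R$, marginal cost $c$, and Lipschitz constant $L$, take $r=RL/c$ and measure investment in units of $1/L$. The Gaussian scores of [1, Sec. IV] have $L=1/(\sigma\sqrt{2\pi})$.

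A *test sequence* is an audit that passes the vendor in round $t$ with probability $p_t(x_t)$, using independent noise, where each $p_t:\mathbb R_+\to[0,1]$ is nondecreasing and 1-Lipschitz. Against a test sequence it suffices to consider deterministic plans $(x_t)$. A test sequence is a *$k$-step audit* if $p_t=p_{k-1}$ for all $t\ge k-1$, and *static* if $k=1$. The *linear test* with entrance value $b\ge0$ is

$$\ell_b(x)=\min\{(x-b)_+,1\}.$$

The *mean investment* is $Q=\mathbb E[x_\tau]$ under a best response of the vendor. As in [1], ties are resolved in the auditor's favor unless stated otherwise. In the audits used for our lower bounds on $Q$, the vendor passes almost surely.

### B. Preliminaries

For an integer $j\ge0$ and $\lambda\in[0,1]$, let

$$a(j+\lambda)=\sum_{i<j}\alpha^i+\lambda\alpha^j.$$

This function increases continuously from $0$ toward $1/(1-\alpha)$. For $r>1-\alpha$, the *payback period* $N$ is defined by

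$$r\,a(N)=1,\qquad N=m+\theta,\quad m=\lfloor N\rfloor.\tag{2}$$

In particular, $N=1/r$ for $r\ge1$, and $N<2$ exactly when $r>1/(1+\alpha)$.

A best response has $\Delta_t\le r$ almost surely, since ceasing to invest is better than paying more than the prize. Under a test sequence, let $V(y)$ be the optimal continuation value at the start of a given round, with investment $y$ already sunk. The vendor can always top up, so

$$0\le V\le r,\qquad V(x)-V(y)\le x-y\quad(y\le x).\tag{3}$$

We use two results of [1], in Section V and its proofs only.

1. Under a static test $p$, we have $V(y)=y+\max_{z\ge y}G(z)$, where $G(z)=rp(z)/(1-\alpha+\alpha p(z))-z$. Every level reached by an optimal plan attains this maximum [1, Sec. III].
2. For $1-\alpha<r<1$, the test $\ell_{b^*}$ with $b^*=(\sqrt r-\sqrt{1-\alpha})^2/\alpha$ has $\max G=G(x_{\rm s})=0$ [1, Sec. V-B].

Raising the entrance value by $\zeta\ge0$ turns this $G$ into $-z$ for $z<\zeta$ and $G(z-\zeta)-\zeta$ for $z\ge\zeta$. Hence, under the static test $\ell_{b^*+\zeta}$,

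$$V(y)\le(y-\zeta)_+,\quad\text{with equality for }y\le\zeta+x_{\rm s}.\tag{4}$$

## III. The Limit on Any Audit

Informally, a small investment $\epsilon$ raises the chance of passing by at most $\epsilon$ per round. To repay its cost it must do so for $N$ rounds, which uses up $N\epsilon$ of passing probability. The auditor has only one unit of probability to hand out. The next theorem makes this accounting rigorous.

**Theorem 1.** Consider any audit satisfying Assumption 1 and any best response. If $r\le1-\alpha$, then $Q=0$. If $r>1-\alpha$, then for every $y\ge0$,

$$\mathbb E(x_\tau-y)_+\le\frac{\mathbb P(\tau<\infty,\ x_\tau>y)}{N}.\tag{5}$$

Consequently $Q\le\mathbb P(\tau<\infty)/N$ and $\mathbb E(x_\tau-y)_+\le e^{-Ny}/N$.

*Proof.* Fix $y$. Put $\xi_k=(x_k-y)_+$ for $k\ge0$ and $\xi_k=0$ for $k<0$. Let

$$\delta_k=\mathbb E[\xi_k-\xi_{k-1}],\qquad I=\sum_k\delta_k=\mathbb E(x_\tau-y)_+,\qquad E=\{\tau<\infty,\ x_\tau>y\}.$$

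*Deviations.* For each $t\in\mathbb Z$, define deviation $t$ as follows. The vendor simulates its original strategy, messages included. In each round $k\ge t$ it holds the level $\min\{x_k,y\}+\xi_{t-1}$ in place of the simulated level $x_k$. These levels are nondecreasing, so the deviation is feasible. All deviations with $t\le0$ coincide.

Run the original strategy and deviation $t$ with the same private randomness for both parties. As long as the evidence has agreed, draw it from a maximal coupling [8]. Let $\sigma_t$ be the first round, up to $\tau$, in which the evidence differs, and let $\sigma_t=\infty$ if there is none. Other symbols refer to the original run. Then $\sigma_t\ge t$, and Assumption 1 gives, for $j\ge0$,

$$\mathbb P(\sigma_t=t+j)\le\mathbb E\big[\mathbf 1_{\{\tau\ge t+j\}}(\xi_{t+j}-\xi_{t-1})\big]\le\sum_{i=0}^j\delta_{t+i}.\tag{6}$$

The evidence can differ only once the simulated level exceeds $y$, and after that the deviator spends nothing. The deviation therefore saves exactly $\sum_{k\ge t}\alpha^k(\xi_k-\xi_{k-1})$. It loses revenue only on the event $\{\sigma_t\le\tau<\infty\}\subseteq E$, and there it loses at most $r\alpha^\tau$. Optimality of the original strategy yields

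$$\sum_{k\ge t}\alpha^{k-t}\delta_k\le r\,\mathbb E\big[\alpha^{\tau-t};\ \sigma_t\le\tau<\infty\big].\tag{7}$$

*Summation.* Fix an integer $n\ge0$ and put $e_{t,j}=\mathbb E[\alpha^{\tau-t};\ \sigma_t=t+j]$. Splitting according to whether $\tau\ge t+n$, the expectation in (7) is at most

$$\mathbb E\big[\alpha^{\tau-t};\ E,\ \tau\ge t+n\big]+\sum_{j<n}e_{t,j}.$$

Multiply (7) by $1-\alpha$ and sum over all $t\in\mathbb Z$. All terms are nonnegative, so

$$I\le r\alpha^n\,\mathbb P(E)+r(1-\alpha)\sum_{j<n}\sum_t e_{t,j}.\tag{8}$$

Taking $n=0$ shows that $I$ is finite. Since $\tau\ge\sigma_t$ whenever $\sigma_t$ is finite, (6) gives

$$\sum_t e_{t,j}\le(j+1)\alpha^jI.\tag{9}$$

Using $(1-\alpha)\sum_{j<n}(j+1)\alpha^j=a(n)-n\alpha^n$, we obtain

$$\big(1-ra(n)+rn\alpha^n\big)I\le r\alpha^n\,\mathbb P(E).\tag{10}$$

If $r\le1-\alpha$, then $ra(n)<1$ for all $n$. Thus $I\le1/n$ for all $n\ge1$, and $I=0$. Otherwise take $n=m$. By (2), $1-ra(m)=r\theta\alpha^m$, so the coefficient of $I$ in (10) is $r\alpha^mN$. This proves (5).

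The last step is standard in reliability theory [9]. The function $\varphi(y)=\mathbb E(x_\tau-y)_+$ is absolutely continuous, and $\varphi'(y)=-\mathbb P(x_\tau>y)\le-N\varphi(y)$ almost everywhere. Hence $\varphi(y)\le\varphi(0)e^{-Ny}\le e^{-Ny}/N$. ∎

In particular, $\mathbb E[x_\tau\mid\tau<\infty]\le1/N$ whenever passing is possible. Rejecting some vendors forever does not lift the average among released products above the bound.

The same argument shows that large installments are wasteful when payback takes at least two rounds.

**Lemma 1.** If $2\le N<\infty$, every best response to an audit satisfying Assumption 1 has

$$1-NQ\ge(1-\alpha)^2\sum_{t\ge0}\mathbb E[\Delta_t^2].$$

*Proof.* Take $y=0$ and $n=m\ge2$ in the preceding proof. For $t\ge0$, let $\pi_t$ be the conditional probability of $\tau=t$, given the full history just before the evidence of round $t$ is drawn. Given that history, $\{\sigma_t=t\}$ has probability at most $\Delta_t$, and $\{\sigma_t=\tau=t\}$ has probability at most $\min\{\Delta_t,\pi_t\}$. Therefore

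$$e_{t,0}\le\mathbb E\big[\alpha\Delta_t+(1-\alpha)\min\{\Delta_t,\pi_t\}\big]=\delta_t-(1-\alpha)\mathbb E(\Delta_t-\pi_t)_+.$$

The first inequality in (6) gives

$$e_{t,1}\le\alpha(\delta_t+\delta_{t+1})-\alpha\,\mathbb E[\pi_t\Delta_t].$$

Since $\Delta_t\le r<1$, we have $(\Delta_t-\pi_t)_++\pi_t\Delta_t\ge\Delta_t^2$. The bounds (9) for $j=0,1$ thus improve by a total of at least $\alpha(1-\alpha)\sum_t\mathbb E[\Delta_t^2]$. Substituting in (8),

$$r\alpha^mNQ\le r\alpha^m-r\alpha(1-\alpha)^2\sum_t\mathbb E[\Delta_t^2].$$

Divide by $r\alpha^m$ and use $\alpha^{1-m}\ge1$. ∎

## IV. Designing Audits That Approach the Limit

The accounting above suggests a design: ask for a small installment, reward it just long enough to repay it, and then raise the standard.

### A. A Ladder of Tests

Suppose $1-\alpha<r<1$, so that $N>1$. Define $q$ on $[0,1)$ by the break-even condition

$$r\Big[\sum_{j<m}\alpha^ju(1-u)^j+\alpha^m(1-u)^mq(u)\Big]=u.\tag{11}$$

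By (2),

$$q(u)=\frac{u}{(1-u)^m}\Big[\theta+\sum_{j<m}\alpha^{j-m}\big(1-(1-u)^j\big)\Big].$$

This function is smooth and strictly increasing, with $q(0)=0$ and $q'(0)=\theta<1$. Fix $\bar d\in(0,1)$ such that $q'\le1$ on $[0,\bar d]$.

A *ladder* with widths $d_0,d_1,\ldots\in(0,\bar d]$ has rungs $z_0=0$ and $z_{i+1}=z_i+d_i$. Its block $i$ lasts $m+1$ rounds. Writing $u=\min\{(x-z_i)_+,d_i\}$, each of the first $m$ tests passes a vendor at level $x$ with probability $u$. The last test passes it with probability $q(u)$. A ladder is thus a test sequence. The *climbing plan* moves to $z_{i+1}$ at the start of block $i$.

**Lemma 2.** The climbing plan is a best response to the ladder. Under this plan, a block of width $d$, once reached, is passed with a probability $\Pi(d)$ satisfying

$$Nd\le\Pi(d)\le Nd+Kd^2,\qquad K=\sum_{j<m}j(\alpha^{j-m}-1).$$

*Proof.* With $S_t=\mathbb P(\tau\ge t)$, a plan has expected cost $\sum_t(\alpha^tS_t-\alpha^{t+1}S_{t+1})x_t$. Truncating its levels in each block $i$ at $z_{i+1}$ preserves monotonicity and every passing probability, and does not raise this cost. We may therefore assume that the vendor enters block $i$ at a level at most $z_i$.

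We show that its payoff within a block is at most zero. Let $u_0\le\dots\le u_m$ be the values of $u$ in that block, and put $u_{-1}=0$. The installment in the block's round $j$ is at least $u_j-u_{j-1}$, and we charge only that amount.

For $j\ge1$, compare holding $u$ fixed after round $j$ with holding it fixed after round $j-1$. Conditional on reaching round $j$, the former costs an extra $u_j-u_{j-1}$. It raises each of the remaining $m+1-j$ passing probabilities by at most that amount. Its extra revenue, discounted to round $j$, is therefore at most

$$r\,a(m+1-j)(u_j-u_{j-1})\le u_j-u_{j-1}.$$

So the block payoff is at most that of holding $u_0$ throughout, which is zero by (11). The climbing plan earns zero in every block and is thus optimal.

Finally, substituting the formula for $q$ gives

$$\Pi(d)=\sum_{j<m}d(1-d)^j+(1-d)^mq(d)=d\Big[N+\sum_{j<m}(\alpha^{j-m}-1)\big(1-(1-d)^j\big)\Big].$$

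The bounds follow from $0\le1-(1-d)^j\le jd$. ∎

**Theorem 2.** Let $r>1-\alpha$. The supremum of $Q$ over audits satisfying Assumption 1 is $1/N$, and test sequences have the same supremum. If $N<2$, a test sequence attains it. If $N\ge2$, no audit does.

*Proof.* Theorem 1 gives the upper bound.

For $r\ge1$, we follow the idea of [1, Sec. V-C]: use $\ell_{r-1}$ once and fail the vendor thereafter. The payoff $r\ell_{r-1}(x)-x$ is at most zero and vanishes at $x=r=1/N$.

For $r<1$, use a ladder of constant width $d$. The number of blocks played is geometric, so

$$Q=\frac{d}{\Pi(d)}\ge\frac1{N+Kd},\qquad \mathbb E[\tau+1]\le\frac{m+1}{\Pi(d)}\le\frac2d.\tag{12}$$

Letting $d\to0$ gives the supremum. If $1<N<2$, then $m=1$ and $K=0$, so $Q=1/N$. If $N\ge2$, Lemma 1 shows that $Q=1/N$ would force all installments to vanish, a contradiction. ∎

As $d\to0$, the investment at release converges in distribution to an exponential variable with mean $1/N$. For $1-\alpha<r<1$, the bound $e^{-Ny}/N$ in Theorem 1 is therefore tight for all $y$ at once.

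In this range the supremum does not depend on tie-breaking. Build the ladder for a slightly smaller revenue $r'$. The vendor's utility is its utility at revenue $r'$ plus $(r-r')\mathbb E[\alpha^\tau]$, and the climbing plan maximizes both terms. Falling below that plan strictly lowers the second term, while exceeding it only adds cost. It is thus the unique best response, and $N$ is continuous in $r$.

### B. Linear Tests

A ladder caps the passing probability, which linear tests cannot do. Pauses between blocks can take the place of the caps.

**Proposition 3.** Let $1-\alpha<r<1$, and let $n$ satisfy $N<n\le m+1$ and $n<N+1$. There is an audit using only linear tests, scheduled with a public coin, under which every best response passes almost surely and has $Q\ge1/n$. If $N$ is not an integer, the choice $n=\lceil N\rceil$ needs no coin.

The proof is in Appendix A. Letting $n\downarrow N$ shows that the bound $1/N$ remains tight for publicly randomized linear tests.

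## V. What Short Audits Can Achieve

### A. A Single Installment

We now return to the initial investment, the objective of [1]. For $1-\alpha<r<1$, put

$$s=\frac{r-1+\alpha}{\alpha},\qquad\gamma=\max\{1,\alpha/r\},\qquad X=\frac{s}{1+\sqrt{1-\gamma s}}.$$

Here $0<s\le\gamma s<1$. Explicitly, $X=x_{\rm s}$ if $r\le\alpha$, and $X=1-\sqrt{(1-r)/\alpha}>x_{\rm s}$ if $r>\alpha$.

**Theorem 4.** Let $1-\alpha<r<1$. Under any test sequence, every installment that a best response pays with positive probability is at most $X$. An initial investment of $X$ is induced

1. by the static test $\ell_{b^*}$, if $r\le\alpha$;
2. by $\ell_0$ followed by $\ell_{b^*+X^2}$ forever, if $r>\alpha$.

The proof is in Appendix B. The theorem solves the two-step problem of [1] in this range. It also shows that neither more steps nor other 1-Lipschitz tests raise the initial investment further.

### B. Finitely Many Steps and Bounded Delay

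Let $Q_k$ be the supremum of $Q$ over $k$-step audits. Let $Q^{(T)}$ be its supremum over all audits satisfying Assumption 1 and best responses with $\mathbb E[\tau+1]\le T$.

**Theorem 5.** Let $2\le N<\infty$. As $k,T\to\infty$,

$$\frac1N-Q_k=\Theta(1/k),\qquad\frac1N-Q^{(T)}=\Theta(1/T),$$

with constants depending on $\alpha$ and $r$. Moreover, $Q_k\le kX$. In particular, for fixed $\alpha$ and $r=(1-\alpha)(1+\varepsilon)$,

$$\frac{Q_k}{1/N}=O\big(k\,\varepsilon\log(1/\varepsilon)\big)\qquad(\varepsilon\to0).$$

*Proof.* *Delay.* Cauchy–Schwarz gives $Q^2\le\mathbb E[\tau+1]\sum_t\mathbb E[\Delta_t^2]$. By Lemma 1,

$$1-NQ\ge(1-\alpha)^2Q^2/T.$$

Either $Q\le1/(2N)$, or the right side is $\Omega(1/T)$. In both cases the gap is $\Omega(1/T)$. For the matching bound, take $d=2/T$ in (12).

*Upper bounds on $Q_k$.* From round $k-1$ onward the audit is static. By the first result quoted from [1], every level reached in this tail could optimally be reached in one installment. Theorem 4 therefore bounds the total investment in the tail by $X$. It also bounds each of the $k-1$ earlier installments by $X$, so $Q\le kX$.

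The tail bound also gives $\sum_{t<k-1}\mathbb E[\Delta_t]\ge Q-X$. Lemma 1 and Cauchy–Schwarz then yield

$$1-NQ\ge(1-\alpha)^2(Q-X)_+^2/k.$$

The audit of Theorem 4 has mean investment at least $X$, so $X<1/N$ by Theorem 2. Considering whether $Q$ exceeds the midpoint of $X$ and $1/N$, we conclude that the gap is $\Omega(1/k)$.

*Lower bound on $Q_k$.* Put $J=\lfloor(k-1)/(m+1)\rfloor$, $J_0=\lceil2/\bar d\rceil$, and $M=J+J_0$. Use $J$ ladder blocks with widths

$$d_i=\frac{2}{N(M-i)}\le\bar d,$$

followed by $\ell_{b^*+z_J}$ forever. This is a $k$-step audit. By (4), its tail is worth zero from every level at most $z_J$. The proof of Lemma 2 thus shows that climbing, and then moving to $z_J+x_{\rm s}$, is a best response.

Let $B_i$ be the probability of failing the first $i$ blocks. Since

$$1-\Pi(d_i)\le1-\frac2{M-i}\le\Big(1-\frac1{M-i}\Big)^2,$$

we have $B_i\le(M-i)^2/M^2$. Hence

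$$NQ\ge\sum_{i<J}B_i\big(\Pi(d_i)-Kd_i^2\big)\ge1-\frac{J_0^2}{M^2}-\frac{4K}{M}=1-O(1/k).$$

*Small $\varepsilon$.* We have $X\le s=\varepsilon(1-\alpha)/\alpha$. Also, $ra(m)\le1$ gives $\alpha^m\ge\varepsilon/(1+\varepsilon)$, so $N=O(\log(1/\varepsilon))$. Combine these with $Q_k\le kX$. ∎

Theorem 5 is consistent with the exponential approximation in [1, Sec. V-D]. That bound concerns the vendor's utility, which discounts late rounds. A late installment, however, counts fully toward the security of the released product.

**Example 1.** For $\alpha=0.9$, the formulas give the following values.

| $r$ | Payback period $N$ | Static linear audit $x_{\rm s}$ | Largest initial investment $X$ | Limit on the mean $1/N$ |
|---|---|---|---|---|
| 0.11 | 22.77 | 0.0057 | 0.0057 | 0.0439 |
| 0.20 | 6.59 | 0.0651 | 0.0651 | 0.1517 |
| 0.50 | 2.12 | 0.3071 | 0.3071 | 0.4709 |
| 0.95 | 1.06 | 0.7131 | 0.7643 | 0.9448 |

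At $r=0.2$, no test sequence improves on the static audit's initial investment. A ladder nevertheless more than doubles the mean investment at release.

## VI. Conclusion

For a vendor with linear cost and evidence of bounded sensitivity, the limit on the mean investment is the reciprocal of the discounted payback period. Pass/fail tests approach this limit, and memory, secrecy, and feedback cannot exceed it. When payback takes at least two rounds, approaching the limit requires small installments and long waits. Under our ladders, some products also pass early with little investment.

Two questions remain open. One is the best audit for a regulator whose benefit from investment is concave, and who therefore dislikes this dispersion. The other is the exact limit for a fixed noise distribution such as the Gaussian, where Theorem 1 applies but we have not shown it to be tight.

## Appendix: Remaining Proofs

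### A. Proof of Proposition 3

Let $\lambda=n-m\in(0,1]$. Block $i$ offers the test $\ell_{b_i}$ in its rounds $0,\dots,m-1$. In its round $m$, it offers that test again with probability $\lambda$, announced at the start of the round, and is otherwise idle. It ends with $D\ge1$ idle rounds.

Nobody passes in an idle round. An idle round $t$ can be implemented by $\ell_{t+1}$, because in either version a best response has installments at most $r<1$.

*Parameters.* Put $w_j=\alpha^j$ for $j<m$, $w_m=\lambda\alpha^m$, and $w_{m+1}=0$. Holding the level $b_i+u$, with $u\in[0,1]$, gives a discounted passing probability in the block of

$$F(u)=\sum_{j=0}^mw_ju(1-u)^j=\sum_{j=0}^m(w_j-w_{j+1})\big(1-(1-u)^{j+1}\big).$$

Extend $F$ by constants outside $[0,1]$, and let $h(u)=rF(u)-u$. The function $h$ is strictly concave on $[0,1]$. It satisfies $h(0)=0$, $h'(0+)=ra(n)-1>0$, and $h(u)=r-u<0$ for $u\ge1$. It therefore has a unique maximizer $u^*$ on $[0,\infty)$, with $u^*\in(0,1)$ and $h(u^*)>0$. Set $b_i=iu^*$.

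The undiscounted passing probability in a block is

$$H(u)=1-(1-u)^m(1-\lambda u).$$

It is increasing, and $H(u)<nu$ for $u\in(0,1)$. We can thus choose $0<\eta<\min\{u^*,1-u^*,h(u^*)\}$ such that

$$\frac{u^*}{H(u^*+\eta)}-\eta\ge\frac1n.$$

Since $h\le\eta$ on $[-\eta,0]$, the gap

$$g=\inf\{h(u^*)-h(u):\ u\ge-\eta,\ |u-u^*|\ge\eta\}$$

is positive. Because $n-1<N$, we can choose $D$ with

$$\alpha^D<\min\{g,\ 1-r,\ 1-ra(n-1)\}.$$

*Investment occurs only at the start of a block.* After the installment of round $t$, the vendor's value at level $x$ is

$$W_t(x)=rp_t(x)+\alpha(1-p_t(x))\bar V_{t+1}(x),$$

where the bar averages over any coin announced in the next round. If $\bar V_{t+1}$ has slope at most $\kappa\ge0$, then $W_t$ has slope at most $r+\alpha\kappa$ in a test round and at most $\alpha\kappa$ in an idle round. When this bound is below one, investing is strictly suboptimal and $V_t=W_t$.

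Work backward from the start of the next block, where the top-up argument for (3) bounds the slope by one. In the $D$ idle rounds the bounds are $\alpha,\dots,\alpha^D$. In round $m$ the bound is $r+\alpha^{D+1}$ if the test is offered and $\alpha^{D+1}$ otherwise. In round $j$, for $1\le j<m$, it is then at most $ra(n-j)+\alpha^D$. All these bounds are below one.

*The levels track the entrance values.* Suppose the vendor enters block $i$ at level $b_i+\omega$ with $|\omega|<\eta$, as it does for $i=0$. Moving to $b_i+u$, where $u\ge\omega$, is worth $\omega+h(u)$ plus a continuation term in $[0,\alpha^D]$. The choice $u^*$ is feasible, so every optimal $u$ satisfies

$$h(u)\ge h(u^*)-\alpha^D>h(u^*)-g.$$

Hence $|u-u^*|<\eta$. The next block is entered with offset $u-u^*$, which completes the induction.

The level in block $i$ therefore exceeds $(i+1)u^*-\eta$. Each block is passed with a probability between $H(u^*-\eta)>0$ and $H(u^*+\eta)$. It follows that $\tau<\infty$ almost surely and that $Q\ge u^*/H(u^*+\eta)-\eta\ge1/n$. When $n=m+1$, we have $\lambda=1$ and no coin is used. ∎

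### B. Proof of Theorem 4

*Upper bound.* From any round reached with positive probability, the remaining tests form a test sequence once the origin is shifted to the sunk level. It suffices to bound the first installment $x$. Since $X\ge s/2$, we may assume $x>s/2$.

Let $V$ be the continuation value at round 1, and put $p=p_0(x)$ and $v=V(x)$. Define

$$f(p,v)=rp+\alpha(1-p)v.$$

This function is nondecreasing in both arguments on $[0,1]\times[0,r/\alpha]$. Compare $x$ with the first installment $x-\epsilon$. The Lipschitz condition and (3) give

$$\epsilon\le f(p,v)-f\big((p-\epsilon)_+,(v-\epsilon)_+\big),\qquad0<\epsilon\le x.\tag{13}$$

If $p=0$, the right side is at most $\alpha\epsilon$. If $v=0$, it is at most $r\epsilon$. Both are impossible, so $p,v>0$. For small $\epsilon$, the right side equals $\epsilon+\alpha\epsilon(s-p-v+\epsilon)$. Letting $\epsilon\to0$ yields

$$p+v\le s<2x.$$

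Now take $\epsilon=x$ in (13). At most one of $p,v$ exceeds $x$, so there are three cases.

- If $p>x$, the right side is $rx+\alpha(1-p)v\le f(x,v)$.
- If $v>x$, it is $rp-\alpha pv+\alpha x\le f(p,x)$.
- Otherwise, it is $f(p,v)$.

In each case, $p'=\min\{p,x\}$ and $v'=\min\{v,x\}$ satisfy

$$x\le f(p',v')<p'+v'\le s.$$

Because $s<2x$, we can raise $p'$ and $v'$ within $[0,x]$ until their sum is $s$. This does not lower $f$, since $x<s<\min\{1,r/\alpha\}$. The map $z\mapsto f(z,s-z)$ is convex, so on $[s-x,x]$ it is largest at an endpoint. Hence at least one of

$$f(x,s-x)-x=\alpha(x^2-2x+s),\qquad f(s-x,x)-x=r\Big(\frac\alpha rx^2-2x+s\Big)$$

is nonnegative. It follows that $\gamma x^2-2x+s\ge0$. The smaller root of this quadratic is $X$, and the larger root exceeds $1/\gamma>s>x$. Therefore $x\le X$.

*Attainment.* For $r\le\alpha$, we have $X=x_{\rm s}$, which is induced by the static audit of [1].

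Let $r>\alpha$, so that $X^2=2X-s$. Use $\ell_0$ and then $\ell_{b^*+X^2}$ forever. By (4), $V(y)\le(y-X^2)_+$. Equality holds at $y=X$, because

$$X-X^2=s-X\le\frac s2\le\frac{s}{1+\sqrt{1-\alpha s/r}}=x_{\rm s}.$$

A first installment $y>1$ yields $r-y<0$. A first installment $y\in[0,1]$ yields at most

$$(r-1)y+\alpha(1-y)(y-X^2)_+.$$

This is nonpositive for $y\le X^2$ and equals $-\alpha(y-X)^2$ for $y\ge X^2$. At $y=X$ the payoff is exactly zero, so $X$ is an optimal first installment. ∎
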